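# Optimal Compression of Deep Neural Networks with Dependent Weights: Sharp Rates and Depth Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how well an infinitely wide ReLU network with random per-node variances can be compressed. The inputs range over a cube of dimension $d$, and the Lévy measure of each hidden layer has index $\alpha\in(0,1)$ at zero. Pruning such a network to $m$ nodes per layer is known to give a squared error of about $m^{-\gamma}$, where $\gamma=1/\alpha-1$. We show that the smallest squared error attainable with $N$ bits, by any method, is $N^{-\beta_L+o(1)}$, and we compute $\beta_L$ for every number $L$ of hidden layers. The exponent always exceeds that of pruning. It equals $\gamma+3/d$ for one hidden layer, and is strictly smaller for two when $d\ge2$. A third hidden layer can reduce it again, but only when $d\geq 11$, and further layers never change it. This contrasts with the Gaussian process regime, where the exponent does not depend on the depth. We also obtain the exact exponent when the number of outputs grows with $N$, and a lower bound for distillation into sparse networks with arbitrary real weights.

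## 1. Introduction

Wide neural networks with iid Gaussian weights converge to Gaussian processes (Neal, 1996), in which no single node matters. Lee et al. (2022) showed that the picture changes when the weights leaving each node share a random variance. Each hidden layer is then described in the limit by a location parameter and a Lévy measure, and the network converges to a mixture of Gaussian processes (MoGP). When the location parameters vanish, the network is compressible.

Their quantitative result concerns Lévy measures with index $\alpha\in(0,1)$ at zero. Under an integrability assumption, removing the nodes of variance below $\epsilon$ causes a mean squared error of at most $\epsilon^{1-\alpha-o(1)}$ (Lee et al., 2022, Corollary 13). About $m=\epsilon^{-\alpha}$ nodes survive in each layer, so this error is $m^{-\gamma+o(1)}$ with
$$\gamma:=1/\alpha-1 .$$
The pruned network has order $m$ weights if there is one hidden layer, and order $m^2$ otherwise.

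The exponent cannot be improved by a finer analysis of the same scheme, because the discarded output weights already contribute an error of this size. It could, however, be improved by another scheme. One may refit weights, add new nodes, or abandon the network format altogether.

The objective of this work is to find the limit of all such improvements. We ask how accurately the output function can be described on $[0,1]^d$ with $N$ bits. For a single output, the optimal squared $L^2$ error is $N^{-\beta_L+o(1)}$ in probability, with the following exponents (Theorem 1).

- For one hidden layer, $\beta_1=\gamma+3/d$.
- For two hidden layers,
$$\beta_2=\gamma+\frac1d\cdot\frac{9+\gamma(d-1)}{3+\gamma(d-1)},$$
which is smaller than $\beta_1$ whenever $d\ge2$.
- We have $\beta_3=\beta_2$ if $d\le10$ or $\alpha\le0.99$. For every $d\ge11$, we have $\beta_3<\beta_2$ when $\alpha$ is close enough to one.
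- For all $L\ge3$, $\beta_L=\beta_3$.

The mechanism is as follows. A piecewise affine approximation on a grid of mesh $h=N^{-1/d}$ makes a squared error of order $h^3$ on one ReLU node, because of the kink along the zero set of its pre-activation. Describing the kinks of the $k$ largest nodes of the last hidden layer leaves an error $k^{-\gamma}h^3$. In the first layer the kinks are hyperplanes, and one can afford $k\approx N$. In deeper layers they are irregular hypersurfaces, each costing a power of $N$. All nodes of a layer rely on the same important nodes of the layer below. This part of the cost is therefore paid only once, and the loss stops accumulating with depth.

**An illustrative example.** The horseshoe and the regularised horseshoe have $\alpha=1/2$. Table 1 gives their exponents.

| | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Node pruning, $L=1$ | $1$ | $1$ | $1$ | $1$ |
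| Optimal code, $L=1$ | $4$ | $5/2$ | $2$ | $13/10$ |
| Node pruning, $L\ge2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Optimal code, $L\ge2$ | $4$ | $9/4$ | $26/15$ | $23/20$ |

*Table 1: Exponent of the squared error in terms of storage, for $\alpha=1/2$. Node pruning uses the same threshold in every layer.*

**Organisation of the article.** Section 2 defines the model. Section 3 states the main theorem and derives it from three propositions. Section 4 gives examples, and Section 5 discusses related work. The propositions are proved in the appendices.

**Notations.** We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Asymptotics are as $N\to\infty$. The relation $a\lesssim b$ means $a\le N^{o(1)}b$, and $a\asymp b$ means that $a/b$ is bounded above and below by positive constants. Length scales are always at least a fixed negative power of $N$. Estimates are uniform in these scales, in the nodes and in the inputs.

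An event is *overwhelming* if its complement has probability $O(N^{-q})$ for every $q$. Following Erdős et al. (2013), we write $X\prec Y$ if $\{|X|\le N^\epsilon Y\}$ is overwhelming for every $\epsilon>0$. The factor $N^\epsilon$ can then be replaced by a deterministic sequence $N^{o(1)}$, and $\ell\ge1$ always denotes such a sequence. All variables that we integrate have their $L^p$ norms bounded by a fixed power of $N$. Complements of overwhelming events can thus be ignored in expectations, conditional expectations and integrals over the inputs.

## 2. Statistical Model

### 2.1 The Infinite-Width Network

Let $\mathcal X=[0,1]^d$ and $\phi(z)=\max(z,0)$. We consider the limit in Theorem 16 of Lee et al. (2022), with $L$ hidden layers, zero location parameters and a positive bias variance. By homogeneity of $\phi$, we may normalise the bias variance to one and absorb the remaining scale factors into the per-node variances.

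For $1\le l\le L$, let $\lambda_1^{(l)}\ge\lambda_2^{(l)}\ge\cdots$ be the points of a Poisson process whose mean measure is a Lévy measure $\rho^{(l)}$ on $(0,\infty)$. For $i\le d$, let $\varphi_i^{(0)}(x)=x_i$ and let $\lambda^{(0)}_i$ be a positive constant. Define
$$
\zeta_j^{(l+1)}=B_j^{(l+1)}+\sum_iW_{ij}^{(l+1)}\varphi_i^{(l)},\qquad W_{ij}^{(l+1)}=\sqrt{\lambda_i^{(l)}}\,V_{ij}^{(l+1)},\qquad \varphi_j^{(l+1)}=\phi(\zeta_j^{(l+1)}).
$$
The $B$'s and $V$'s are standard Gaussian, and all sources of randomness are independent. The network with $n$ outputs is $f=(\zeta_1^{(L+1)},\dots,\zeta_n^{(L+1)})$.

Let $\mathcal F_l$ be generated by all the variances and by the weights and biases of layers $1,\dots,l$. Given $\mathcal F_{l-1}$, the $\zeta_j^{(l)}$ are iid centred Gaussian processes, whose kernel we denote by $K^{(l)}$. Integrating over the bias gives, for any pre-activation $\zeta$ with bias $B$,
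$$
\Pr\big(|\zeta(x)|\le\tau\ \big|\ \text{all variables except }B\big)\le\tau. \tag{1}
$$

### 2.2 Assumption on the Lévy Measures

Our only assumption is that, for some $\alpha\in(0,1)$, each tail intensity $\overline\rho^{(l)}(z)=\rho^{(l)}((z,\infty))$ is regularly varying at zero with index $-\alpha$. No moment condition is needed.

We have $\lambda_i^{(l)}=(\overline\rho^{(l)})^{-1}(\Gamma_i)$ for the arrival times $\Gamma_i$ of a unit-rate Poisson process. The inverse tail is regularly varying with index $-1/\alpha=-1-\gamma$, so $\lambda_i^{(l)}/(\overline\rho^{(l)})^{-1}(i)\to1$ almost surely. Let $\Omega_R$ be the event that all these ratios lie in $[1/R,R]$. Then $\Pr(\Omega_R)\to1$ as $R\to\infty$. On $\Omega_R$, for every $\epsilon>0$,
$$
C_\epsilon^{-1}\,i^{-1-\gamma-\epsilon}\le\lambda_i^{(l)}\le C_\epsilon\, i^{-1-\gamma+\epsilon}\qquad(i\ge1), \tag{2}
$$
with a deterministic constant $C_\epsilon$.

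### 2.3 Codes and Grids

A code with $N$ bits is a deterministic set $\mathcal C\subset L^2(\mathcal X;\mathbb R^n)$ with at most $2^N$ elements. Its error is
$$\operatorname{err}(f,\mathcal C)=\min_{\hat f\in\mathcal C}\ \frac1n\|f-\hat f\|^2 .$$
There is no restriction on the form of the codewords or on the cost of finding the nearest one.

For dyadic $h\in\{1,1/2,1/4,\dots\}$, we partition $\mathcal X$ into cubes of side $h$, called *$h$-cells*. Let $P_h$ and $\bar P_h$ be the orthogonal projections onto the cellwise affine and the cellwise constant functions, and let $Q_h=1-P_h$. Both $P_h$ and $\bar P_h$ act separately on each cell, through a kernel bounded by $Ch^{-d}$. For a function $Y$, put
$$
\chi_h[Y]=\bar P_h\mathbf 1_{\{Y>0\}},\qquad a_h[Y]=\mathbf 1_{\{Y>0\}}-\chi_h[Y].
$$
Note that $a_h[Y]$ vanishes on the cells where $Y$ keeps its sign, and that multiplication by $\chi_h[Y]$ commutes with $Q_h$.

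## 3. The Optimal Compression Rate

### 3.1 Statement of the Main Theorem

Let $u=\gamma(d-1)$. For $t\in[0,1]$, define
$$
c_1(t)=0,\qquad c_2(t)=\frac{2t}{3+u},\qquad c_L(t)=\max\left\{\frac{2t}{3+u},\ \frac{(2t-u)(3+u)}{9+u}\right\}\quad(L\ge3).
$$
These functions are convex in $t$, nondecreasing in $L$, and at most $2t/3$. Direct calculation gives
$$
c_3(t)>c_2(t)\iff u>0\ \text{ and }\ 2t(5+u)>(3+u)^2, \tag{3}
$$
which forces $t>9/10$.

**Theorem 1 (Optimal compression rate).** *Fix $d,L\ge1$ and $\nu\in[0,1)$. Consider the network of Section 2 with $n=\lceil N^\nu\rceil$ outputs. Set $t_0=(1-\nu)(1-1/d)$ and*
$$
\beta_L=\frac{3(1-\nu)}{d}+\gamma\big(1-\max\{\nu,\,c_L(t_0)\}\big).
$$

*(i) If $\beta<\beta_L$, there are codes $\mathcal C_N$ with $N$ bits such that $\Pr(\operatorname{err}(f,\mathcal C_N)\le N^{-\beta})\to1$.*

*(ii) If $\beta>\beta_L$, then $\Pr(\operatorname{err}(f,\mathcal C_N)\le N^{-\beta})\to0$ for all codes $\mathcal C_N$ with $N^{1+o(1)}$ bits.*

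The exponents in the introduction correspond to $\nu=0$. The lower bound also applies when real parameters are counted in place of bits.

**Corollary 2 (Distillation).** *Let $n=1$ and $\beta>\beta_L$. Let $\mathcal N_N$ be the set of ReLU networks of depth at most $N^{o(1)}$ with at most $N$ nonzero weights and biases, which may be arbitrary real numbers. Then*
$$\Pr\Big(\inf_{\hat f\in\mathcal N_N}\|f-\hat f\|^2\le N^{-\beta}\Big)\to0 .$$

**Proof.** There are $\exp(O(N\log N))$ architectures. A ReLU architecture with $N$ parameters and depth $L'$ has pseudo-dimension $O(NL'\log N)$ (Bartlett et al., 2019). Truncating its output to $[-N,N]$ does not increase the pseudo-dimension, and does not increase the error when $\sup|f|\le N$. A $[-N,N]$-valued class of pseudo-dimension $p$ has an $\epsilon$-net in $L^2(\mathcal X)$ of size $(CN/\epsilon)^{Cp}$ (Haussler, 1992). Taking $\epsilon=N^{-\beta}$ gives a code with $N^{1+o(1)}$ bits. Apply Theorem 1(ii) with an exponent between $\beta_L$ and $\beta$. ∎

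It suffices to prove Theorem 1 conditionally on $\Omega_R$ for each fixed $R$. For part (i), one then lets $R$ grow slowly with $N$. **In all the proofs we condition on $\Omega_R$**, so that (2) holds. This does not affect the Gaussian variables.

A *message* is a random binary string. We write messages in self-delimiting form, so that they can be concatenated.

### 3.2 Proof of the Upper Bound

For dyadic $h\in[N^{-1/d},1]$, define $t(h)$ by $h^{1-d}=N^{t(h)}$, and put $k_l(h)=N^{1-c_l(t(h))}$. The next proposition describes the important nodes of a layer at all scales simultaneously. It is proved in Appendix B.

**Proposition 3 (A shared dictionary).** *For each $l\le L$, there are $\mathcal F_l$-measurable functions $A_{i,h}$, indexed by all such $h$ and all $i\le k_l(h)$, that are determined by one message of mean length $\lesssim N$ and satisfy*
$$\mathbf E\|Q_h\varphi_i^{(l)}-A_{i,h}\|^2\lesssim h^3\big(i/k_l(h)\big)^\gamma .$$

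Let $j$ be a node of layer $l+1$, and let $1\le m\le k_l(h)$. Round its first $m$ incoming weights to precision $N^{-C}$, for a large constant $C$, and set
$$U_j(h,m)=\sum_{i\le m}\widetilde W_{ij}A_{i,h}.$$
This costs $\lesssim m$ further bits on average. Given $\mathcal F_l$, the weights $W_{ij}$ are independent and centred. Also, $\mathbf E\|Q_h\varphi_i^{(l)}\|^2\lesssim h^3$ by Lemma 6(b) in Appendix A. Hence (2) gives
$$
\mathbf E\|Q_h\zeta_j^{(l+1)}-U_j(h,m)\|^2\lesssim h^3k_l(h)^{-\gamma}\sum_{i\le m}i^{-1}+h^3m^{-\gamma}\lesssim h^3m^{-\gamma}. \tag{4}
$$

Take $l=L$, a dyadic $h\asymp(n/N)^{1/d}$, and $m=\min\{N/n,k_L(h)\}$. Approximate the $j$-th output by $U_j(h,m)$ plus $P_h\zeta_j^{(L+1)}$ with rounded coefficients. The total mean length is $\lesssim N+nm+nh^{-d}\lesssim N$, and the mean error is $\lesssim h^3m^{-\gamma}\asymp N^{-\beta_L}$.

Now run this construction with $N^{1-\epsilon}$ and $\nu/(1-\epsilon)$ in place of $N$ and $\nu$. Let $\mathcal C_N$ consist of the functions decoded from strings of length less than $N$. Since $\beta_L$ is continuous in $\nu$, part (i) follows from Markov's inequality when $\epsilon$ is small. ∎

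### 3.3 Proof of the Lower Bound

We reveal the whole network except for one block of Gaussian weights. After a further message of about $N$ bits, a component of the output is nearly linear in that block. The linear map has many more than $N$ significant singular values, which rules out an accurate code.

**Choice of scales.** Let $z_1=\max\{\nu,c_L(t_0)\}$. Set $D=1$ if $z_1=\nu$. Otherwise, set $D=2$ if $z_1=c_2(t_0)$, and $D=3$ if not. Then $D\le L$, and $D\ge2$ implies $d\ge2$ and $z_1>0$. With $z_2=2z_1/(3+u)$, we have
$$
2t_0=(3+u)z_1\ \text{ if }D=2,\qquad 2t_0=3z_1+u(1-z_2)\ \text{ if }D=3. \tag{5}
$$
Fix a small $\eta>0$. Choose integers $k_0=n,k_1,\dots,k_D$ and dyadic meshes $H_1,\dots,H_D$ with
$$
H_1\asymp(n/N)^{1/d},\qquad k_s\asymp N^{1-z_s},\quad H_{s+1}\asymp N^{-z_s/(d-1)}\quad(1\le s<D),\qquad k_D\asymp N^{1+\eta}/k_{D-1}.
$$
In particular, $k_sH_{s+1}^{1-d}\asymp N$ for $1\le s<D$. Put
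$$\theta=N^{-\gamma\eta/2},\qquad w_s=k_s^{-\gamma/2},\qquad \delta_D=H_D,\qquad \delta_{s-1}=w_sH_s^{1/2}\delta_s .$$
Substituting (5) gives
$$
\delta_s\asymp\theta H_s\quad(1\le s<D),\qquad \delta_0^2\asymp\theta^2N^{-\beta_L}. \tag{6}
$$
For small $\eta$ and large $N$, we also have
$$
H_1\le\dots\le H_D,\qquad w_s\le\theta^2,\qquad N^\eta\lesssim k_sH_s\qquad(1\le s\le D). \tag{7}
$$
The first claim holds because $z_1\le 2t_0/3$ and $z_2\le2z_1/3$ when $D\ge2$. The second holds because $k_s\ge N^{2\eta}$. For the third, if $s<D$ then $k_sH_s\gtrsim k_1H_1\gtrsim N^{(1-1/d)/3}$. Finally, $k_DH_D$ is of order $N^\eta H_1^{1-d}$ if $D=1$, and of order $N^\eta H_D^{2-d}$ otherwise.

**The hidden block.** Call layer $L+1-s$ *level $s$*. Let $I_0$ be the set of the $n$ outputs. For $1\le s\le D$, let $I_s$ be the set of nodes of level $s$ with indices in $(k_s,2k_s]$. We omit layer superscripts when the level is clear.

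Let $V=(V_{ij})_{i\in I_D,\,j\in I_{D-1}}$, and let $\mathcal G$ be generated by all the other weights, the biases and the variances. For $j\in I_s$ with $s<D$, write
$$\zeta_j^{\rm in}=\sum_{i\in I_{s+1}}W_{ij}\varphi_i,\qquad\zeta_j^{\rm out}=\zeta_j-\zeta_j^{\rm in},$$
and put $F=(\zeta^{\rm in}_j)_{j\in I_0}$. Since $D\le3$, the function $\zeta_j^{\rm out}$ is $\mathcal G$-measurable whenever $1\le s<D$.

Lemma 6(b), applied at level $D$, associates with each $H_D$-cell $\Delta$ a variable $v_\Delta$ of mean $\lesssim H_D^3$, determined by the layers below level $D$. Let $\mathcal X'$ be the union of the cells with $v_\Delta\le\ell H_D^3$, where $\ell$ is large enough that $\mathbf E|\mathcal X\setminus\mathcal X'|\to0$. In the rest of this subsection and in Appendix C, norms are taken over $\mathcal X'$.

**The linear map.** Define
$$
a_i=a_{H_s}[\zeta_i]\quad(i\in I_s,\ 1\le s<D),\qquad a_i=H_D^{-1}\mathbf 1_{\mathcal X'}Q_{H_D}\varphi_i\quad(i\in I_D).
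$$
For $v\in\mathbb R^{I_D\times I_{D-1}}$, let
$$
r_j=H_D\sum_{i\in I_D}\sqrt{\lambda_i}\,v_{ij}a_i\quad(j\in I_{D-1}),\qquad r_j=\sum_{i\in I_s}W_{ij}a_ir_i\quad(j\in I_{s-1},\ s<D), \tag{8}
$$
and set $Jv=(r_j)_{j\in I_0}$. For a linear map $J$, write $\operatorname{tail}_M(J)$ for its Hilbert–Schmidt distance to the maps of rank at most $M$. The next two propositions are proved in Appendix C.

**Proposition 4 (Linearisation).** *There are a function $\kappa$ and a linear map $\hat J$, determined by $\mathcal G$ and a message of mean length $\lesssim N$, such that*
$$\mathbf E\|Q_{H_1}(F-\hat JV)-\kappa\|^2+\mathbf E\|J-\hat J\|_{\rm HS}^2\lesssim n\theta\delta_0^2 .$$

**Proposition 5 (Singular values).** *There is $\omega>0$ such that, for $M=\lceil N^{1+\omega/2}\rceil$,*
$$\Pr\big(\operatorname{tail}_{2M}(J)^2\ge n\theta^{2/3}\delta_0^2\big)\to1 .$$

We also use a Gaussian small-ball estimate. If $J_0$ is a deterministic map with $\tau=\operatorname{tail}_M(J_0)>0$, and $y$ is a deterministic function, then
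$$
\Pr(\|J_0V-y\|\le\tau/2)\le e^{-M/5}. \tag{9}
$$
To see this, let $s_1\ge s_2\ge\cdots$ be the singular values of $J_0$, and let $\xi=M/\tau^2$. Then $\sum_q\min(1,\xi s_q^2)\ge M$: use the first $M$ terms if $\xi s_M^2\ge1$, and the remaining terms otherwise. Therefore
$$\mathbf E\,e^{-\xi\|J_0V-y\|^2/2}\le\prod_q(1+\xi s_q^2)^{-1/2}\le2^{-M/2}.$$
By Markov's inequality, the probability in (9) is at most $e^{M/8}2^{-M/2}\le e^{-M/5}$.

**Proof of Theorem 1(ii).** By (6), we may choose $\eta$ so small that $N^{-\beta}\le\theta\delta_0^2$. Let $p_N=\Pr(\operatorname{err}(f,\mathcal C_N)\le N^{-\beta})$.

Resample the weights from $I_1$ to the outputs, obtaining a network $f'$. By Jensen's inequality, both $f$ and $f'$ have error at most $N^{-\beta}$ with probability at least $p_N^2$. Moreover, $(f-f')/\sqrt2$ has the law of $F$. With $\mathcal C'=(\mathcal C_N-\mathcal C_N)/\sqrt2$, it follows that
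$$p_N^2\le\Pr\big(\operatorname{err}(F,\mathcal C')\le2N^{-\beta}\big).$$

Write $Q=Q_{H_1}$. On $\mathbb R^n$-valued functions, $1-Q$ has rank $O(N)$, which is at most $M$. Hence
$$\operatorname{tail}_M(Q\hat J)\ge\operatorname{tail}_{2M}(J)-\|J-\hat J\|_{\rm HS}.$$
Apply Propositions 4 and 5 together with Markov's inequality. Outside an event of probability $o(1)$, the message has length at most $N^{1+\omega/4}$, and
$$
\operatorname{tail}_M(Q\hat J)^2\ge\tfrac14n\theta^{2/3}\delta_0^2,\qquad\|Q(F-\hat JV)-\kappa\|^2\le n\theta^{5/6}\delta_0^2 .
$$
If in addition $\operatorname{err}(F,\mathcal C')\le2N^{-\beta}$, then for large $N$ some $\hat f\in\mathcal C'$ satisfies
$$\|Q\hat JV-(Q\hat f-\kappa)\|\le\tfrac12\operatorname{tail}_M(Q\hat J).$$
For each fixed value of the message, $\hat J$ and $\kappa$ are $\mathcal G$-measurable, while $V$ is independent of $\mathcal G$. So (9) and a union bound over strings and codewords give
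$$p_N^2\le o(1)+|\mathcal C_N|^2\,2^{N^{1+\omega/4}+1}e^{-M/5}\to0 .\qquad∎$$

## 4. Examples

### 4.1 Horseshoe Models and Dependent Outputs

Let $\alpha=1/2$, $d=2$ and $L\ge2$, and allow $b=N/n$ bits per output. Then $c_L(t_0)=(1-\nu)/4$. Up to subpolynomial factors, the optimal error is
$$b^{-3/2}\big/\min\{b,\ nb^{3/4}\}.$$
It falls from $b^{-9/4}$ for one output to $b^{-5/2}$ for $n\ge b^{1/4}$ outputs. The dependence between the outputs of a MoGP is therefore strong enough to change the compression exponent. With enough outputs, a deep network has the same exponent as a shallow one.

### 4.2 Stable and Generalised Gamma Pareto Models

These families allow any $\alpha\in(0,1)$. For one output and $d\ge2$, (3) shows that
$$\beta_3<\beta_2\iff d\,(1-4u-u^2)>10+2u .$$
This is impossible for $d\le10$. For each $d\ge11$, it holds when $\gamma$ is small enough. It implies
$$\gamma<\frac{d-10}{(4d+2)(d-1)}<\frac1{100},$$
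and hence $\alpha>0.99$. The drop at the third layer is thus numerically very small. The drop at the second layer is $\beta_1-\beta_2=2u/(d(3+u))$. For large $u$, it removes almost two thirds of the term $3/d$.

## 5. Discussion and Further Directions

**Pruning and other compression schemes.** The closest result is the pruning bound of Lee et al. (2022). Barsbey et al. (2021) relate heavy tails to prunability. Suzuki et al. (2020) refit the retained nodes using the spectrum of the activations, and El Cheairi et al. (2025) prove pruning and quantisation guarantees for wide networks. Wang et al. (2026) exploit a fixed input dimension to compress deep networks with analytic activations, an assumption that excludes the ReLU. These works give guarantees for particular schemes. The rate-distortion viewpoint on model compression appears in Gao et al. (2019), and Grohs et al. (2020) study sharp thresholds for the probability of successful compression. Deriving lower bounds for networks from coding bounds, as in Corollary 2, follows Bölcskei et al. (2019).

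**Shallow networks and variation spaces.** Siegel and Xu (2024) showed that the $L^2$ entropy numbers of the shallow ReLU variation ball are of order $N^{-1/2-3/(2d)}$. After squaring, this is our $\beta_1$ at $\alpha=1/2$. For $\alpha<1/2$, our one-layer upper bound essentially follows by applying their estimate to the discarded nodes. The idea of testing ReLU nodes against profiles with vanishing moments is also used in their lower bound. For deep variation classes, Nakhleh and Nowak (2026) obtain entropy lower bounds inherited from the shallow case. The main new content of Theorem 1 is the case $L\ge2$, where the shallow lower bound is no longer sharp.

**The Gaussian process regime.** On a $d$-dimensional sphere, the eigenvalues of the ReLU covariance kernel decay like $j^{-1-3/d}$ at every depth (Bietti and Bach, 2021). By the quantisation theory of Gaussian processes (Luschgy and Pagès, 2002), this gives the exponent $3/d$ at every depth. Theorem 1 shows that the equivalence of deep and shallow networks does not extend to the MoGP regime.

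**Coding of singularities.** Aurzada and Dereich (2009) analysed the coding of Lévy processes on an interval, whose singularities are points. The role of the $(d-1)$-dimensional boundary in coding piecewise smooth functions is classical; see Petersen and Voigtlaender (2018). Here there are infinitely many overlapping hypersurfaces, and their own complexity is set by the layer below.

**Open questions.** Our rates are sharp up to factors $N^{o(1)}$, for fixed $d$ and $L$. We have not treated layer-dependent indices $\alpha$, or networks without biases. The optimal code is not presented as a small ReLU network, so we do not claim that Corollary 2 is sharp.

# Appendices

**Organisation of the appendices.** Appendix A contains two lemmas on a single node. Appendix B proves Proposition 3, and Appendix C proves Propositions 4 and 5.

## A. Regularity and Coding of a Single Node

**Lemma 6 (Regularity).** *Let $\zeta$ be a pre-activation of layer $l$, and let $\varphi=\phi(\zeta)$.*

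*(a) We have $\sup|\zeta|\prec1$ and $\sup_{|x-y|\le h}|\zeta(x)-\zeta(y)|\prec h$.*

*(b) For an $h$-cell $\Delta$, let $v_\Delta=\sum_i\lambda_i^{(l-1)}\sup_\Delta|Q_h\varphi_i^{(l-1)}|^2$. For each $x\in\Delta$,*
$$\sup_\Delta|Q_h\varphi|^2\prec v_\Delta+h^3+h^2\mathbf 1_{\{|\zeta(x)|\le\ell h\}} .$$
*Moreover, $\mathbf Ev_\Delta\lesssim h^3$ and $\mathbf E\sup_\Delta|Q_h\varphi|^2\lesssim h^3$.*

*(c) We have $|x-y|^2\prec\operatorname{Var}(\zeta(x)\mid\zeta(y),\mathcal F_{l-1})$.*

**Proof.** (a) By conditional Gaussianity, Minkowski's inequality and (2), induction on $l$ gives $\mathbf E|\zeta(x)|^p\le C_p$ and $\mathbf E|\zeta(x)-\zeta(y)|^p\le C_p|x-y|^p$ for all $p\ge2$. By Kolmogorov's criterion, each Hölder norm of $\zeta$ of order less than one has finite moments of all orders.

(b) Given $\mathcal F_{l-1}$, the process $Q_h\zeta$ is centred Gaussian with variance at most $v_\Delta$ on $\Delta$. A union bound on a polynomially fine net, together with (a), gives $\sup_\Delta|Q_h\zeta|^2\prec v_\Delta+h^3$.

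If $\zeta$ keeps its sign on $\Delta$, then $|Q_h\varphi|\le|Q_h\zeta|$ there. Otherwise, on an overwhelming event, $|\zeta|\le\ell h$ throughout $\Delta$, and so $|Q_h\varphi|\le C\ell h$. This proves the displayed bound. The bounds on the means follow from (1) and (2) by induction, starting from $v_\Delta=0$ for $l=1$.

(c) Let $\varsigma_l^2=\operatorname{Var}(\zeta_1^{(l)}(x)-\zeta_1^{(l)}(y)\mid\mathcal F_{l-1})$, so that $\varsigma_1\asymp|x-y|$. Given $\mathcal F_{l-1}$, each node of layer $l$ satisfies $|\zeta_i(x)-\zeta_i(y)|\ge\varsigma_l$ with probability at least $1/4$. Since $z=\phi(z)-\phi(-z)$ and $\zeta_i$ is symmetric, it satisfies $|\varphi_i(x)-\varphi_i(y)|\ge\varsigma_l/2$ with probability at least $1/8$. The event that this happens for some $i\le\log^2N$ is overwhelming. By (2), $\varsigma_l\prec\varsigma_{l+1}$, and hence $|x-y|\prec\varsigma_l$ for every $l$.

Let $\Psi(x)=\big((\lambda_i^{(l-1)})^{1/2}\varphi_i^{(l-1)}(x)\big)_i$. For any real $q$, the triangle and Cauchy–Schwarz inequalities give
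$$
\varsigma_l^2=|\Psi(x)-\Psi(y)|^2\le\big(1+|\Psi(y)|^2\big)\big((1-q)^2+|\Psi(x)-q\Psi(y)|^2\big).
$$
The first factor is $K^{(l)}(y,y)\prec1$. The second is $\operatorname{Var}(\zeta(x)-q\zeta(y)\mid\mathcal F_{l-1})$. Minimising over $q$ completes the proof. ∎

The next lemma is used for both bounds. It says that passing an approximation through a ReLU requires new information only near the kink.

**Lemma 7 (Coding a kink).** *Let $\zeta$ be a pre-activation with bias $B$, and let $\varphi=\phi(\zeta)$. Let $\delta\le h\le H$, with $h$ and $H$ dyadic. Let $r$ and $\kappa$ be random functions determined by the variables other than $B$, with $r(x)\prec\delta$.*

*Then there is a function $Y$, determined by $\kappa$ and a message of mean length $\lesssim H^{1-d}$, such that*
$$
\mathbf E\|Q_h(\varphi-ar-\hat aY-\hat\chi\zeta)\|^2+\delta^2\,\mathbf E\|\hat a-a\|^2\lesssim h\,\mathbf E\|Q_H(\zeta-r)-\kappa\|^2+\delta^3,
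$$
*where $a=a_h[\zeta]$, $\hat a=a_h[Y]$ and $\hat\chi=\chi_h[Y]$. The message is a function of $(\zeta,r)$. The norms may all be restricted to a union of $H$-cells that does not depend on $B$.*

**Proof.** By Lemma 6(a), we can choose $\ell$ so that the following event is overwhelming: for $h'\in\{h,H\}$, we have $|\zeta(x)-\zeta(y)|\le\ell h'$ whenever $|x-y|\le\sqrt d\,h'$. Outside this event, send a flag and put $Y=0$. We now work on the event. After increasing $\ell$, truncating $r$ at $\pm\ell\delta$ changes both sides of the inequality negligibly. So assume that $|r|\le\ell\delta$. Let $T$ denote truncation to $[-\tau,\tau]$, where $\tau=4\ell h$.

*The message.* Mark an $H$-cell if $|\zeta|\le6\ell H$ at its centre. By (1), the mean number of marked cells is $\lesssim H^{1-d}$. On an unmarked cell, $T(\zeta-r)$ is constant and equal to $\pm\tau$. Adjacent unmarked cells carry the same sign.

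The message lists the marked cells. In each of the $H^{1-d}$ rows of cells parallel to the first axis, it gives the sign of every maximal run of unmarked cells. On each marked cell, it gives an affine function $\pi$ within $\delta^{3/2}$ of $P_H(\zeta-r)$ in supremum norm. Its mean length is $\lesssim H^{1-d}$.

Put $Y=T(\pi+\kappa)$ on marked cells and $Y=\pm\tau$ on the others. Let $e=Y-T(\zeta-r)$ and $\xi=Q_H(\zeta-r)-\kappa$. Then
$$|e|\le|T(\zeta-r-\xi)-T(\zeta-r)|+\delta^{3/2}.$$
The function $\xi$ does not depend on $B$, and $\int_{\mathbb R}|T(b-\xi)-T(b)|^2\,db\le2\tau\xi^2$. Integrating over $B$ therefore gives
$$\mathbf E\|e\|^2\lesssim h\,\mathbf E\|\xi\|^2+\delta^3 .$$

*The error on one cell.* For an $h$-cell $\Delta$, put
$$\mathcal R_\Delta=\int_\Delta\big(e^2+\ell^2\delta^2\mathbf 1_{\{|\zeta|\le2\ell\delta\}}\big).$$
By (1), $\mathbf E\sum_\Delta\mathcal R_\Delta\lesssim h\,\mathbf E\|\xi\|^2+\delta^3$. It suffices to bound the contribution of $\Delta$ by $C\mathcal R_\Delta$.

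Let $S\subset\Delta$ be the set where $\mathbf 1_{\{Y>0\}}\neq\mathbf 1_{\{\zeta>0\}}$. On $S$, we have $|T\zeta|\le|T\zeta-Y|\le|e|+\ell\delta$. At each point of $S$, either $|\zeta|\le2\ell\delta$, or else $\ell\delta\le|e|$ and $|T\zeta|\le2|e|$. Thus
$$\int_S\big(|T\zeta|^2+\ell^2\delta^2\big)\le5\mathcal R_\Delta. \tag{10}$$
Since $\int_\Delta(\hat a-a)^2\le|S|$, this controls both $\delta(\hat a-a)$ and $(\hat a-a)r$. It remains to bound $Q_hE$ on $\Delta$, where $E=\varphi-\hat a(Y+r)-\hat\chi\zeta$.

If $|\zeta|\le3\ell h$ throughout $\Delta$, then $T\zeta=\zeta$ and $Y+r=\zeta+e$. Hence
$$E=(\mathbf 1_{\{\zeta>0\}}-\mathbf 1_{\{Y>0\}})\zeta-\hat ae,$$
and (10) gives $\int_\Delta E^2\le C\mathcal R_\Delta$.

Otherwise, $\zeta$ keeps its sign and $|\zeta|\ge\tau/2$ on $\Delta$. Then $a=0$ on $\Delta$, and (10) gives $\tau^2|S|\le20\mathcal R_\Delta$. We have $\int_\Delta\hat a^2(Y+r)^2\le4\tau^2|S|$. Also, $\varphi-\hat\chi\zeta=\pm\zeta|S|/|\Delta|$. As $\zeta$ oscillates by at most $\tau$ on $\Delta$, the image of this function under $Q_h$ has squared norm at most $\tau^2|S|$ on $\Delta$. ∎

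## B. Proof of Proposition 3

For $l=1$, round the weights and biases of the first $N$ nodes to precision $N^{-C}$, and apply $Q_h$ to the resulting activations.

Assume the result for layer $l$. Fix $h$, and write $t=t(h)$, $c=c_{l+1}(t)$ and $k=k_{l+1}(h)=N^{1-c}$. We allot a budget of $N/j=N^z$ to node $j\le k$ of layer $l+1$, where $z\in[c,1]$.

If $z\ge t$, put $H=h$. Otherwise $d\ge2$, and we let $H$ be the smallest dyadic number with $H^{1-d}\le N^z$. In that case $h\le H\le1$ and $t(H)=z+O(1/\log N)$. For $h'\in\{h,H\}$, put $m_{h'}=\min\{N^z,k_l(h')\}$.

Apply Lemma 7 to node $j$, with $r=0$, $\delta=N^{-C}$ and $\kappa=U_j(H,m_H)$. Define the dictionary element of layer $l+1$ by
$$A_{j,h}=Q_h(\hat aY)+\hat\chi\,U_j(h,m_h).$$
Given the dictionary of layer $l$, this costs $\lesssim N/j$ bits on average. Summing over $j$ and over the $O(\log N)$ meshes gives a total of $\lesssim N$. By Lemma 7 and (4),
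$$
\mathbf E\|Q_h\varphi_j^{(l+1)}-A_{j,h}\|^2\lesssim hH^3m_H^{-\gamma}+h^3m_h^{-\gamma}.
$$
We have $m_h\ge k/j$, because $k_l(h)\ge k$. So the second term is at most $h^3(j/k)^\gamma$, as required. If $H=h$, the first term is smaller than the second.

Suppose now that $c\le z<t$. Taking logarithms to base $N$ and multiplying by $d-1$, we see that the first term is $\lesssim h^3(j/k)^\gamma$ provided that
$$
3z+u\min\{z,\,1-c_l(z)\}-2t-u(z-c)\ge0. \tag{11}
$$
The left side is concave in $z$, so we only need to check the endpoints.

At $z=t$, it equals $t+u\min\{c,\ 1-t+c-c_l(t)\}$, which is nonnegative.

At $z=c$, inequality (11) is the pair of conditions
$$(3+u)c\ge2t,\qquad 3c+u\big(1-c_l(c)\big)\ge2t .$$
The first holds because $c\ge c_2(t)$. If $l=1$, the second follows from the first. If $l\ge2$, then $c\le2/3$ and (3) give $c_l(c)=2c/(3+u)$. The second condition becomes $c\ge(2t-u)(3+u)/(9+u)$, which holds by the definition of $c_{l+1}$. ∎

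## C. Proofs of Propositions 4 and 5

We use the notation of Section 3.3. For a family $a^s=(a_i)_{i\in I_s}$, write $|a^s(x)|^2=k_s^{-1}\sum_{i\in I_s}a_i(x)^2$. Lemma 6 and the definition of $\mathcal X'$ give, at every level,
$$
a_i(x)^2\prec H_s+\mathbf 1_{\{|\zeta_i(x)|\le\ell H_s\}},\qquad\text{and hence}\qquad|a^s(x)|^2\prec H_s. \tag{12}
$$
The second bound follows from (1), (7) and the Chernoff bound.

Suppose that $v$ in (8) is either $V$ or an independent copy of it. Each sum in (8) is then centred Gaussian, conditionally on the variances and on the functions being summed. By (2) and induction,
$$
r_j(x)\prec H_D\prod_{q>s}w_q\,|a^q(x)|\qquad(j\in I_s). \tag{13}
$$
In particular, $r_j(x)\prec\delta_s$. The bound (13) remains true if each $a^q$ is replaced by any $\mathcal F_{L+1-q}$-measurable family.

### C.1 Proof of Proposition 4

Take $v=V$ in (8). For $s=D-1,\dots,0$ and $j\in I_s$, we construct functions $\kappa_j$ such that
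$$
\mathbf E\|Q_{H_{s+1}}(\zeta_j^{\rm in}-r_j)-\kappa_j\|^2\lesssim\theta\delta_s^2. \tag{14}
$$
Each $\kappa_j$ will be determined by $\mathcal G$ and the message. As a random function, it will depend only on the lower layers and the incoming weights of node $j$.

For $s=D-1$, we have $r_j=Q_{H_D}\zeta_j^{\rm in}$ on $\mathcal X'$, and we take $\kappa_j=0$.

Suppose that (14) holds at level $s\ge1$. Apply Lemma 7 to each $i\in I_s$, with
$$h=H_s,\quad H=H_{s+1},\quad\delta=\delta_s,\quad r=r_i,\quad\kappa=\kappa_i+Q_{H_{s+1}}\zeta_i^{\rm out}.$$
This $\kappa$ does not depend on the bias of node $i$, since $Q_{H_{s+1}}$ annihilates constants. The messages have total mean length $\lesssim k_sH_{s+1}^{1-d}\asymp N$. By (6) and (14), the right side in Lemma 7 is $\lesssim\theta H_s\delta_s^2$. In particular,
$$\mathbf E\|\hat a_i-a_i\|^2\lesssim\theta H_s. \tag{15}$$

For $j\in I_{s-1}$, put
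$$\kappa_j=\sum_{i\in I_s}W_{ij}\,Q_{H_s}\big(\hat a_iY_i+\hat\chi_i\zeta_i^{\rm out}\big).$$
The weights $W_{ij}$ and the functions $\zeta_i^{\rm out}$ appearing here are $\mathcal G$-measurable. The error in (14) at level $s-1$ is
$$
\sum_{i\in I_s}W_{ij}\Big[Q_{H_s}\big(\varphi_i-a_ir_i-\hat a_iY_i-\hat\chi_i\zeta_i\big)+\hat\chi_iQ_{H_s}\zeta_i^{\rm in}\Big].
$$
The brackets are $\mathcal F_{L+1-s}$-measurable, so the terms of this sum are orthogonal in mean square. Lemma 6(b) gives $\mathbf E\|Q_{H_s}\zeta_i^{\rm in}\|^2\lesssim w_{s+1}^2H_s^3$, which is $\lesssim\theta H_s\delta_s^2$ by (6) and (7). The mean squared norm of the sum is therefore $\lesssim w_s^2\theta H_s\delta_s^2=\theta\delta_{s-1}^2$. This completes the induction.

With $\kappa=(\kappa_j)_{j\in I_0}$, we have shown that
$$\mathbf E\|Q_{H_1}(F-JV)-\kappa\|^2\lesssim n\theta\delta_0^2 .$$

It remains to replace $J$, which depends on $V$ through the families $a^s$ with $s<D$. At each $x$, project the vector $\hat a^s(x)$ onto the ball $\{|\cdot|^2\le\ell H_s\}$. By (12), this ball contains $a^s(x)$ on an overwhelming event, and there the projection does not increase $|\hat a^s(x)-a^s(x)|$. Define $\hat J$ by (8), using these projected families for $s<D$. It is determined by $\mathcal G$ and the message.

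Replace the families one at a time and apply (13). Each coordinate of $(J-\hat J)v$ at $x$ is then
$$\prec\ \delta_0\sum_{1\le s<D}H_s^{-1/2}\,|\hat a^s(x)-a^s(x)| .$$
By (15), $\mathbf E\|(J-\hat J)v\|^2\lesssim n\theta\delta_0^2$. Taking $v=V$ gives the first bound of the proposition. Taking an independent copy gives the Hilbert–Schmidt bound. ∎

### C.2 Proof of Proposition 5

We construct a second map $\tilde J$ such that $J\tilde J^*$ has a large trace and a small Hilbert–Schmidt norm.

**Test functions.** Let $\omega=\min(1,\gamma)\eta/2000$. For $1\le s\le D$, put
$$g_s=N^{5^s\omega},\qquad h_s=H_s/g_s,\qquad G_s=(g_1\cdots g_s)^3,$$
and let $G_0=G_{-1}=1$. Since $D\le3$,
$$
G_s/g_{s+1}\le N^{-\omega},\qquad G_D\le\min\{N^{\eta/4},\theta^{-1/2}\}. \tag{16}
$$
By linear independence, there is a bounded function $\psi$, supported in $[-1,1]$, with
$$\int z^q\psi(z)\,dz=0\quad(0\le q\le d+1),\qquad\int_0^1\psi(z)\,dz=\int_0^1z\psi(z)\,dz=1 .$$
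For $i\in I_s$, let $b_i=h_s^{-1}\psi(\zeta_i/h_s)$ if $s<D$, and $b_i=g_Dh_D^{-1}\psi(\zeta_i/h_D)$ if $s=D$. Since $k_sh_s\ge1$, the argument for (12) gives
$$
|b_i(x)|\le Cg_sh_s^{-1}\mathbf 1_{\{|\zeta_i(x)|\le h_s\}},\qquad|b^s(x)|^2\prec g_s^3/H_s. \tag{17}
$$
Define $\tilde J$ by (8), with $a_i$ replaced by $b_i/(k_s\lambda_i)$ for $i\in I_s$, and with the prefactor $H_D$ replaced by $H_D^{-1}$. From (13) and (17),
$$\mathbf E\|\tilde J\|_{\rm HS}^2\lesssim nG_D/\delta_0^2. \tag{18}$$

**Estimates for one level.** Fix $x,y$ and write $\varrho=|x-y|$. All estimates below are on the event $\{x,y\in\mathcal X'\}$, which is determined by the layers below level $D$. Let $\mathbf E_s$ denote expectation given the layers below level $s$. Put
$$
\mu_s=\min(1,h_s/\varrho)^d,\qquad\sigma_s^2=\frac{g_s^3}{k_s\max(\varrho,H_s)},\qquad p_s(x)=\big(2\pi K^{(L+1-s)}(x,x)\big)^{-1/2}.
$$
We claim that, for $i\in I_s$,
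$$
\mathbf E_s[a_i(y)b_i(x)]\prec\mu_s,\qquad\mathbf E_s[a_i(x)b_i(x)]-p_s(x)\prec N^{-\omega},\qquad\mathbf E_s[a_i(y)^2b_i(x)^2]\prec k_s\sigma_s^2. \tag{19}
$$

We drop the indices while proving this. By (1) and Lemma 6(c), the conditional probability that both $|\zeta(x)|\le h$ and $|\zeta(y)|\le\ell H$ is $\prec h\min(1,H/\varrho)$. Together with (12) and (17), this gives the third bound.

For the other two, let $(\Phi,\Pi)=(\mathbf 1_{(0,\infty)},\bar P_H)$ if $s<D$, and $(\Phi,\Pi)=(\phi,P_H)$ if $s=D$. Then $\mathbf E_s[a(y)b(x)]=(1-\Pi)\Lambda(x,y)$, where $\Pi$ acts on $y$ and
$$\Lambda(x,y)=h^{-1}\,\mathbf E_s\big[\psi(\zeta(x)/h)\,\Phi(\zeta(y)/h)\big].$$
If $\varrho\le h$, then $\Lambda\prec1$ by (1) and Lemma 6(a).

If $\varrho>h$, Lemma 6(a) allows us to restrict the expectation to $\{|\zeta(y)|\le\ell\varrho\}$, with a negligible error. This event has probability at most $\ell\varrho$, and on it $\Phi(\zeta(y)/h)\le\ell\varrho/h$. Given $\zeta(y)$, the variable $\zeta(x)$ is Gaussian with a standard deviation $\varsigma$ satisfying $\varrho\prec\varsigma$. Taylor expansion of its density and the vanishing moments of $\psi$ give
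$$\big|\mathbf E_s[\psi(\zeta(x)/h)\mid\zeta(y)]\big|\le C(h/\varsigma)^{d+3}.$$
Combining these bounds, we obtain $\Lambda(x,y)\prec\min(1,h/\varrho)^{d+1}$.

Averaging over the cell of $y$ gives $\Pi\Lambda\prec(h/H)^d$ when $\varrho\le2\sqrt dH$, and $\Pi\Lambda\prec(h/\varrho)^{d+1}$ otherwise. This proves the first bound in (19). Finally, $\int\Phi\psi=1$ and $\zeta(x)$ has conditional variance at least one, so $\Lambda(x,x)=p_s(x)+O(h^2)$. The second bound follows.

Now define
$$C_s=\frac1{k_s}\sum_{i\in I_s}a_i(y)b_i(x),\qquad S_s^2=\frac1{k_s^2}\sum_{i\in I_s}a_i(y)^2b_i(x)^2 .$$
The nodes of a level are conditionally iid. So (19), (7) and (16) give
$$
\operatorname{Var}_s(C_s)\le\mathbf E_sS_s^2\prec\sigma_s^2,\qquad\mathbf E_sC_s^2\prec\mu_s^2+\sigma_s^2,\qquad G_{s-1}\sigma_s^2\lesssim N^{-3\eta/4}. \tag{20}
$$

**The kernel of $J\tilde J^*$.** For $1\le s<D$, introduce the matrices
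$$
\mathsf U_s=k_s^{-1/2}(V_{ij})_{j\in I_{s-1},\,i\in I_s},\quad\mathsf A_s=\operatorname{diag}\big(\sqrt{k_s\lambda_i}\,a_i(y)\big),\quad\mathsf B_s=\operatorname{diag}\big(b_i(x)/\sqrt{k_s\lambda_i}\big).
$$
By (8), the kernel of $J\tilde J^*$ at $(y,x)$ is the $n\times n$ matrix $\mathsf M_0$, where
$$\mathsf M_{D-1}=C_D\mathsf I,\qquad\mathsf M_{s-1}=\mathsf U_s\mathsf A_s\mathsf M_s\mathsf B_s\mathsf U_s^T .$$
Write $\mathsf M_s=\pi_s\mathsf I+\mathsf Z_s$ with $\pi_s=C_{s+1}\cdots C_D$. Then $\mathsf Z_{D-1}=0$, and
$$
\mathsf Z_{s-1}=\pi_s\big(\mathsf U_s\mathsf A_s\mathsf B_s\mathsf U_s^T-C_s\mathsf I\big)+\mathsf U_s\mathsf A_s\mathsf Z_s\mathsf B_s\mathsf U_s^T .
$$

The matrix $\mathsf U_s$ is independent of $(\mathsf A_s,\mathsf B_s,\mathsf Z_s)$. A centred Gaussian quadratic form has $L^p$ norm at most $C_p$ times its standard deviation. Hence, for $\mathsf X$ independent of $\mathsf U_s$, every entry of $\mathsf U_s\mathsf X\mathsf U_s^T-k_s^{-1}\operatorname{tr}(\mathsf X)\mathsf I$ is $\prec\|\mathsf X\|_{\rm HS}/k_s$.

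Let $|\mathsf Z|_\infty$ denote the largest absolute entry of $\mathsf Z$. For $\mathsf X=\mathsf A_s\mathsf Z_s\mathsf B_s$, both $\|\mathsf X\|_{\rm HS}$ and $|\operatorname{tr}\mathsf X|$ are at most
$$|\mathsf Z_s|_\infty\|\mathsf A_s\|_{\rm HS}\|\mathsf B_s\|_{\rm HS}\prec k_sg_s^{3/2}|\mathsf Z_s|_\infty,$$
by (2), (12) and (17). It follows that $|\mathsf Z_{s-1}|_\infty\prec|\pi_s|S_s+g_s^{3/2}|\mathsf Z_s|_\infty$, and so
$$
|\mathsf Z_0|_\infty^2\prec\sum_{s=1}^{D-1}G_{s-1}S_s^2\pi_s^2. \tag{21}
$$

**The Hilbert–Schmidt norm.** We have $\|\mathsf M_0\|_{\rm HS}^2\le2n\pi_0^2+2n^2|\mathsf Z_0|_\infty^2$. Put $\sigma_0^2=1/n$. Using (21), and applying (20) one level at a time starting from the output, we get
$$
\begin{aligned}
n^{-2}\,\mathbf E\|\mathsf M_0\|_{\rm HS}^2&\lesssim\sum_{s=0}^{D-1}G_{s-1}\sigma_s^2\prod_{q>s}(\mu_q^2+\sigma_q^2)\\
&\lesssim\sum_{s=0}^{D-1}G_{s-1}\sigma_s^2\mu_{s+1}^2+G_{D-2}\,\sigma_{D-1}^2\sigma_D^2 .
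\end{aligned}
$$
For the second line, expand the products. In each monomial, keep the first $\mu$ factor and the $\sigma$ factor preceding it, or the last two $\sigma$ factors if no $\mu$ occurs. All other factors are at most one, and $G_s$ is nondecreasing.

We now integrate over $x$ and $y$, recalling that $d\ge2$ whenever $D\ge2$.

- The term $s=0$ contributes $O(h_1^d/n)=O(g_1^{-d}/N)$.
- Each term $s\ge1$ contributes $O(G_sh_{s+1}^{d-1}/k_s)=O(G_sg_{s+1}^{1-d}/N)$.
- The last term contains $\min(D,2)\le d$ factors of the form $1/\max(\varrho,H)$, whose product has integral $O(\log N)$. It contributes $\lesssim G_D/(k_{D-1}k_D)\asymp G_DN^{-1-\eta}$.

By (16), we conclude that
$$\mathbf E\|J\tilde J^*\|_{\rm HS}^2\lesssim n^2N^{-1-\omega}. \tag{22}$$

**The trace.** Take $x=y$. By (20) and (21), $\mathbf E|\mathsf Z_0|_\infty^2\to0$ uniformly in $x$. By (19) and (20), $\mathbf E_s(C_s-p_s)^2\prec N^{-2\omega}$ and $\mathbf E\pi_s^2\lesssim1$. Since $p_s\le1$, the difference
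$$\pi_0-p_1\cdots p_D=\sum_{s=1}^Dp_1\cdots p_{s-1}(C_s-p_s)\pi_s,\qquad\pi_D:=1,$$
tends to zero in $L^1$, uniformly in $x$. Integrating over $\mathcal X'$, whose complement has vanishing mean volume, gives
$$
n^{-1}\operatorname{tr}(J\tilde J^*)\to\Theta:=\int_{\mathcal X}p_1(x)\cdots p_D(x)\,dx\quad\text{in probability}. \tag{23}
$$
The variable $\Theta$ is almost surely positive and does not depend on $N$.

**Conclusion.** Let $\Pi$ now denote the projection onto the first $2M$ left singular vectors of $J$. Splitting $J=\Pi J+(1-\Pi)J$ gives
$$
\operatorname{tr}(J\tilde J^*)\le\sqrt{2M}\,\|J\tilde J^*\|_{\rm HS}+\operatorname{tail}_{2M}(J)\,\|\tilde J\|_{\rm HS}.
$$
For $M=\lceil N^{1+\omega/2}\rceil$, the first term on the right is $o(n)$ in probability, by (22). So (23) shows that, with probability tending to one,
$$\operatorname{tail}_{2M}(J)^2\ge\frac{n^2\Theta^2}{4\|\tilde J\|_{\rm HS}^2}.$$
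By (16) and (18), $\mathbf E\|\tilde J\|_{\rm HS}^2\lesssim n\theta^{-1/2}\delta_0^{-2}$. Markov's inequality now gives $\operatorname{tail}_{2M}(J)^2\ge n\theta^{2/3}\delta_0^2$ with probability tending to one. ∎
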